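# MULTI-SCALE MODAL ADDITIVE MODELS: MINIMAX RATES AND THE LIMITS OF STRUCTURE IDENTIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modal additive models estimate a conditional mode together with the grouping of the variables on which it depends. Suppose that the components are $s$-smooth, that each involves at most $k$ variables, and that the noise density has smoothness $\beta\ge2$. We show that in fixed dimension the minimax excess modal risk has order

$$n^{-\frac{\beta s}{(2\beta+1)s+k}}+n^{-\frac{2(\beta-1)s}{(2\beta+1)s+(\beta-1)k}}.$$

For $\beta>2$ this rate has a phase transition at $k/s=(2\beta+1)/(\beta-1)$, and only there do our bounds differ by a logarithm. The result extends to a growing number of variables and groups. It needs no condition on the input distribution, the noise tails or the curvature at the mode. The rate is attained adaptively by an estimator that uses a different kernel bandwidth at each resolution of the hypothesis space. We also find, up to logarithms, the smallest risk gap at which the group structure can be identified, when $\beta=2$ or $k/s\le(2\beta+1)/(\beta-1)$. In these cases identification is essentially as hard as estimation.

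*2020 Mathematics Subject Classification.* Primary: 62G08; Secondary: 62C20, 68T05.

*Key words and phrases.* Modal regression, additive model, minimax rate, chaining, structure identification.

## 1. Introduction

Additive structure makes nonparametric regression feasible when there are many predictors. For mean regression, minimax rates with many components have been studied in [20, 9], and Pan and Zhu [17] showed how to learn the grouping of the variables from data. When the noise is skewed or heavy-tailed, the conditional mode may be a more useful target than the mean.

Local methods for the mode [6] smooth the joint density of input and response, and so need regularity in all variables. Global methods maximize a kernel estimate of the density of the residual at zero. Their learning theory was developed by Feng, Fan and Suykens [8], and regularized and additive versions appear in [19, 5, 7]. These global analyses use a single bandwidth and give upper bounds. For the location of the mode of one density, minimax rates are known under assumptions on the shape of the peak [18, 1].

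The work closest to ours is the modal additive model (MAM) of Gong, Xu and Chen [11]. Their main result, Theorem 4.1, bounds the excess modal risk when the group structure is unknown and the noise density is twice differentiable. For $d$ variables and smoothness $s=d/2$ they report the rate $O(n^{-1/4}\log n)$. Their Theorem 4.3 states selection consistency without a rate. It remains to find the best possible risk, its dependence on the noise smoothness, and how weak an interaction can be while remaining identifiable.

We address these questions with a multi-scale version of MAM. At bandwidth $\sigma$, the kernel estimate of a modal risk has bias $O(\sigma^\beta)$. The estimate of the *difference* between the risks of two functions at distance $r$ has bias $O(r\sigma^{\beta-1})$. Nearby functions can therefore be compared through a wider window, which lowers the variance. We write each risk as a telescoping sum along a chain of nets and let the bandwidth grow as the nets become finer. Estimating the links of a chain separately is an idea used by Bartl and Mendelson [2] for heavy-tailed uniform mean estimation. Here each link also has its own smoothing bias.

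The contributions are the following.

- We give matching upper and lower bounds for the excess modal risk in terms of the sample size, the dimension and the number of groups (Theorems 4.1 and 4.2). They agree up to constants, apart from logarithms at two critical values of $k/s$. To our knowledge the phase transition for $\beta>2$ is new.
- One estimator attains these rates without knowing $s$, $\beta$, the radius of the smoothness class, the group structure or the input distribution.
- We give a finite-sample condition for exact recovery of the structure (Theorem 4.3). It is necessary up to logarithms in a range that includes twice differentiable noise with any $s$ and $k$ (Theorem 4.4).

Section 2 fixes the setting, Section 3 defines the estimator, and Section 4 presents its theory. Section 5 concludes. The remaining proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Modal regression

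Let $(X,Y)$ have law $\rho$ on $[0,1]^d\times\mathbb R$, with input marginal $\rho_X$. Write $q_x$ for the density of $Y$ given $X=x$, and assume that it has a unique maximizer $f^*(x)$ for $\rho_X$-almost every $x$. As in [8, 11], the modal risk and the excess modal risk are

$$\mathcal R(f)=\int q_x(f(x))\,d\rho_X(x),\qquad \mathcal E(f)=\mathcal R(f^*)-\mathcal R(f).$$

For a kernel $\phi$, put $\phi_\sigma=\sigma^{-1}\phi(\cdot/\sigma)$. For an i.i.d. sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$, put

$$\mathcal R^\sigma_{\mathbf z}(f)=\frac1n\sum_{i=1}^n\phi_\sigma(y_i-f(x_i)),\qquad \mathcal R^\sigma(f)=\mathbb E\,\mathcal R_{\mathbf z}^\sigma(f).$$

We use the truncated distance and the uniform entropy

$$\operatorname{dist}(f,g)=\big\|\min(|f-g|,1)\big\|_{L^2(\rho_X)},\qquad H(\mathcal B,r)=\sup_\nu\log\mathcal N(\mathcal B,r,L^2(\nu)).$$

Here $\mathcal N$ is the covering number by closed balls, and $\nu$ ranges over all probability measures.

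For $t>0$, the Hölder ball $\mathcal H^t(L)$ consists of the functions whose derivatives of orders $0,\dots,\lceil t\rceil-1$ are bounded by $L$, and whose derivatives of order $\lceil t\rceil-1$ are Hölder with exponent $t-\lceil t\rceil+1$ and constant $L$.

### 2.2. Group additive structures

A *structure* $G$ is a family, possibly empty, of disjoint nonempty subsets of $\{1,\dots,d\}$. We do not require it to cover all variables, so variable selection is included. A measurable function is *$G$-additive* if

$$f(x)=f_0+\sum_{u\in G}f_u(x_u)$$

with $f_0$ constant. Let $\mathcal F_G$ be the class of such functions with $|f_0|\le L$ and $f_u\in\mathcal H^s(L)$.

**Definition 2.1** ([17, 11]). We write $G\le G'$ when each group of $G$ lies inside some group of $G'$.

Following the exponential complexity measure of [17, 11], set $\mathcal C(G)=\sum_{u\in G}3^{|u|}$. Since $3^{i+j}>3^i+3^j$ for $i,j\ge1$,

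$$G\le G',\ G\ne G'\quad\Longrightarrow\quad\mathcal C(G)<\mathcal C(G').\tag{1}$$

**Definition 2.2.** Let $\Delta>0$. The law $\rho$ is *$\Delta$-separated at $G^*$* if $f^*\in\mathcal F_{G^*}$ and $\mathcal E(f)\ge\Delta$ whenever $f$ is $G$-additive for some $G\not\ge G^*$.

At most one $G^*$ has this property, because two such structures would each dominate the other.

## 3. Multi-scale modal additive model for structural identification

The estimator uses three independent samples $\mathbf z_1,\mathbf z_2,\mathbf z_3$, each of size $n\ge2$. Splitting one sample in this way affects only the constants in our rates. Its inputs are an integer $m\ge\max(s,\beta)$, the bound $M$ of Assumption 2 below, and an upper bound $v\in\{1,\dots,d\}$ on the number of relevant variables. The choice $v=d$ is always allowed. Put $\ell=\lceil\log_2n\rceil$ and $r_j=2^{-j}$.

Throughout, $c$ and $C$ denote positive constants that depend only on $s,k,L,\beta,M,m,\phi$. For structures with at most $p$ groups, each of size at most $k$, define

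$$\gamma=\frac ks,\qquad \gamma_\beta=\frac{2\beta+1}{\beta-1},\qquad D=p^{\max(1+\gamma/2,\ \gamma)},\qquad \bar D=\begin{cases}D,&\gamma\ne2,\\ D\log^3(ep),&\gamma=2.\end{cases}$$

**Hypothesis spaces.** For $u\in G$ and $0\le l\le\ell$, partition $[0,1]^u$ into dyadic cubes $Q$ of side $2^{-l}$ with lower corners $z_Q$. Let $\Phi_l(x)$ be the vector with entries

$$\mathbf 1_Q(x_u)\,\big(2^l(x_u-z_Q)\big)^\alpha,$$

indexed by $u\in G$, the cubes $Q$, and the multi-indices with $|\alpha|<m$. Append the constant $1$ to $\Phi_0$. For $b=(b_0,\dots,b_\ell)$, let

$$\mathcal B_{G,b}=\Big\{\sum_{l=0}^\ell\langle\theta_l,\Phi_l\rangle:\ \|\theta_l\|_\infty\le b_l\Big\}.$$

All its members are $G$-additive. In the next two propositions, $G$ has at most $p$ groups of size at most $k$.

**Proposition 1.** *There is a constant $C_0\ge1$ such that, if $b_l\ge C_02^{-ls}$ for all $l$, every $f\in\mathcal F_G$ is within $Cpn^{-s}$ of $\mathcal B_{G,b}$ in the uniform norm.*

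**Proposition 2.** *If $b_l\le2C_02^{-ls}$ for all $l$, then $H(\mathcal B_{G,b},r)\le C\bar Dr^{-\gamma}$ for $0<r\le1$.*

**The multi-scale criterion.** Let $\mathcal B$ be a class that is totally bounded in the uniform norm. Fix levels $0\le I\le J\le\ell$ and bandwidths $\sigma_I,\dots,\sigma_J\in(0,1]$. Let $\|\cdot\|_n$ be the empirical $L^2$ norm on the inputs of $\mathbf z_1$.

Let $\mathcal T_j$ be a maximal subset of $\mathcal B$ whose points are more than $r_j$ apart in $\|\cdot\|_n$, and let $\pi_j$ be a nearest-point map onto it. Then $\|f-\pi_jf\|_n\le r_j$ on $\mathcal B$. Selecting the nets greedily from a fixed countable dense subset makes them measurable.

For $f\in\mathcal T_J$, set $f_J=f$ and $f_{j-1}=\pi_{j-1}f_j$. Define

$$\widehat{\mathcal R}(f)=\mathcal R^{\sigma_I}_{\mathbf z_2}(f_I)+\sum_{j=I+1}^J\Big[\mathcal R^{\sigma_j}_{\mathbf z_2}(f_j)-\mathcal R^{\sigma_j}_{\mathbf z_2}(f_{j-1})\Big],\qquad f_{\mathbf z}\in\arg\max_{f\in\mathcal T_J}\widehat{\mathcal R}(f).\tag{2}$$

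If all bandwidths are equal, the sum collapses to the usual empirical modal risk.

Let $\Lambda$ be the set of tuples $\lambda=(G,b,I,J,(\sigma_j))$ in which $G$ involves at most $v$ variables, each $b_l$ is a power of two in $[2^{-m\ell},2^{m\ell}]$, and each $\sigma_j$ is a power of two in $[2^{-\ell},1]$. Let $f_\lambda$ be the estimator (2) with $\mathcal B=\mathcal B_{G,b}$. A structure is described by $v$ pairs, each consisting of a variable (or a blank) and a group label. So there are at most $(d+1)^{2v}$ structures, and

$$S:=\log\big(2n(\ell+1)|\Lambda|\big)\le C\big(v\log(ed)+\log^2n\big).\tag{3}$$

**Selection.** If $S>n/4$, output $\hat f=0$ and $\hat G=\emptyset$. Otherwise we score the candidates by Lepski's method [16], in the interval form of [10]. For each power of two $\sigma\in[S/n,1]$, let $U_\sigma(f)$ be the closed interval with center $\mathcal R^\sigma_{\mathbf z_3}(f)$ and half-width

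$$3(M+1)\|\phi\|_\infty\sqrt{S/(n\sigma)}.$$

Take the largest such bandwidth $\hat\sigma$ for which $\bigcap_{\sigma\le\hat\sigma}U_\sigma(f)$ is nonempty, and let $\widetilde{\mathcal R}(f)$ be the midpoint of this intersection.

The estimator $\hat f$ is a candidate $f_\lambda$ that maximizes $\widetilde{\mathcal R}$. Given a tolerance $\mu>0$, call $G$ *accepted* if some candidate built on $G$ satisfies $\widetilde{\mathcal R}(f_\lambda)\ge\widetilde{\mathcal R}(\hat f)-\mu$. The estimated structure $\hat G$ is an accepted structure that minimizes $\mathcal C$.

## 4. Theoretical assessment for multi-scale MAM

**Assumption 1.** The kernel $\phi$ is Lipschitz and supported in $[-1,1]$, with $\int\phi=1$ and $\int t^i\phi(t)\,dt=0$ for $1\le i<m$. It may take negative values.

**Assumption 2.** For some $\beta\ge2$, we have $q_x\in\mathcal H^\beta(M)$ for $\rho_X$-almost every $x$.

**Assumption 3.** Up to a $\rho_X$-null set, $f^*\in\mathcal F_{G^*}$ for a structure $G^*$ with at most $p$ groups, each of size at most $k$. Here $1\le p,k\le d$.

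Let $\mathcal P$ be the class of laws that satisfy Assumptions 2 and 3. A bounded noise density with bounded second derivative, as used in [11], satisfies Assumption 2 with $\beta=2$. The shape of the noise may depend on $x$ in any measurable way.

We begin with an error decomposition that holds for any hypothesis space.

**Proposition 3.** *Let Assumptions 1 and 2 hold. Suppose that for some $A\ge1$ and all $I\le j\le J$,*

$$H(\mathcal B,r_j/2)+\log n\le An\sigma_j^{2\beta+1},\qquad \sigma_j^{\beta-1}\le Ar_j.\tag{4}$$

*Then, with probability at least $1-4/n$, the estimator (2) satisfies*

$$\mathcal E(f_{\mathbf z})\le C\Big(\sigma_I^\beta+\sum_{j=I+1}^Jr_j\sigma_j^{\beta-1}+r_J^2+\inf_{g\in\mathcal B}\|g-f^*\|_\infty^2\Big),$$

*where $C$ may also depend on $A$.*

*Proof.* We use Lemmas A.1–A.3 of the Appendix. Write $H_j=H(\mathcal B,r_j/2)$.

The class $\{\min(|f-g|,1):f,g\in\mathcal B\}$ has uniform entropy at most $2H_J$ at radius $r_J$. By (4),

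$$H_J+\log n\le An\sigma_J^{2\beta-2}\le A^3nr_J^2.$$

Apply Lemma A.2 with $\epsilon=24A^{3/2}r_J$. Outside an event of probability $3/n^2$,

$$\operatorname{dist}(f,g)\le2\|f-g\|_n+Cr_J\qquad\text{for all }f,g\in\mathcal B.\tag{5}$$

Condition on a sample $\mathbf z_1$ for which (5) holds.

Fix $j>I$ and $g\in\mathcal T_j$, and put $g'=\pi_{j-1}g$. Then $\operatorname{dist}(g,g')\le Cr_j$. By Lemma A.3, the variable $Z=\phi_{\sigma_j}(Y-g(X))-\phi_{\sigma_j}(Y-g'(X))$ satisfies

$$|Z|\le C/\sigma_j,\qquad \mathbb EZ^2\le Cr_j^2\sigma_j^{-3},\qquad |\mathbb EZ-\mathcal R(g)+\mathcal R(g')|\le Cr_j\sigma_j^{\beta-1}.$$

Apply Lemma A.1 with $t=H_j+2\log n\le2An\sigma_j^{2\beta+1}$, and take a union bound over the at most $e^{H_j}$ points of $\mathcal T_j$. Outside an event of probability $2/n^2$, all these empirical means differ from their expectations by at most

$$C\big(r_j\sigma_j^{\beta-1}+\sigma_j^{2\beta}\big)\le Cr_j\sigma_j^{\beta-1}.$$

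The last step uses $\sigma_j^{\beta+1}\le Ar_j$.

At level $I$, use $Z=\phi_{\sigma_I}(Y-g(X))$ instead. Its second moment is at most $C/\sigma_I$ and its bias is at most $C\sigma_I^\beta$, so the same argument gives a total error of at most $C\sigma_I^\beta$.

The true risks telescope along the chain. Therefore

$$\max_{f\in\mathcal T_J}|\widehat{\mathcal R}(f)-\mathcal R(f)|\le C\Big(\sigma_I^\beta+\sum_{j=I+1}^Jr_j\sigma_j^{\beta-1}\Big).\tag{6}$$

The total failure probability is at most $(2\ell+5)/n^2\le4/n$.

For any $g\in\mathcal B$, the quantity $\mathcal E(f_{\mathbf z})$ exceeds $\mathcal E(\pi_Jg)$ by at most twice the left side of (6). Finally, Lemma A.3 and (5) give $\mathcal E(\pi_Jg)\le M(Cr_J+\|g-f^*\|_\infty)^2$. □

To state the main result, define

$$\Psi(D)=\Big(\frac Dn\Big)^{\frac{\beta}{2\beta+1+\gamma}}+\Big(\frac Dn\Big)^{\frac{2}{\gamma_\beta+\gamma}}.$$

Let $\Gamma_n=\log(en)$ if both $\beta>2$ and $\gamma=\gamma_\beta$, and let $\Gamma_n=1$ otherwise.

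**Theorem 4.1.** *Let Assumptions 1–3 hold, and let $G^*$ involve at most $v$ variables. Put*

$$\varepsilon_n=\Gamma_n\Psi(\bar D)+\Big(\frac{v\log(ed)}n\Big)^{\frac\beta{2\beta+1}}.$$

*Then $\mathcal E(\hat f)\le C\varepsilon_n$ with probability at least $1-5/n$, and $\mathbb E\,\mathcal E(\hat f)\le C\min(1,\varepsilon_n)$.*

**Theorem 4.2.** *For all $n,d,p$, every estimator $\tilde f$ based on $n$ observations satisfies*

$$\sup_{\rho\in\mathcal P}\mathbb E\,\mathcal E(\tilde f)\ge c\min\Big\{1,\ \Psi(D)+\Big(\frac{p\log(ed)}n\Big)^{\frac\beta{2\beta+1}}\Big\}.$$

*The lower bound $c\Psi(1)$ holds even when $\rho_X$ is known to be uniform.*

**Remark 1.** Take $v=\min(pk,d)$. The two theorems then match up to constants, with two exceptions. At $\gamma=\gamma_\beta$ with $\beta>2$, the gap is a factor $\log(en)$. At $\gamma=2$, it is a power of $\log(ep)$, which is a constant for bounded $p$. If $G^*$ partitions all the variables, as in [11], then $d\log(ed)\le CD$. In that case one can take $v=d$, and the estimator needs neither $p$ nor $k$.

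**Remark 2.** The reciprocals of the two exponents in $\Psi$ differ by

$$\frac{\gamma_\beta+\gamma}{2}-\frac{2\beta+1+\gamma}{\beta}=\frac{(\beta-2)(\gamma-\gamma_\beta)}{2\beta}.$$

So for $\beta>2$ the dominant term changes at $\gamma=\gamma_\beta$. Below this value, the hardest laws in our construction have nearly flat peaks. Above it, they have peaks of constant curvature. When $\beta=2$ the terms coincide and one bandwidth suffices.

**Remark 3.** For fixed $d$ and $s=d/2$, the rate reported in [11] is $n^{-1/4}\log n$. At the same smoothness, Theorem 4.1 gives $n^{-\beta/(2\beta+1+2k/d)}$. This is at most $n^{-2/7}$ for $\beta=2$ and at most $n^{-4/11}$ for $\beta=4$, and it improves as the groups shrink.

In [11] the target is assumed to lie in a network space, rather than a Hölder class. Proposition 3 also applies to such spaces. Suppose that $f^*$ is a network with a fixed bounded hidden layer and $N_0\le n/\log n$ outer weights of size polynomial in $n$. Taking $\beta=2$, $I=J$ and $r_J=\sigma_J\asymp(N_0\log n/n)^{1/5}$ gives the bound $C(N_0\log n/n)^{2/5}$.

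We now turn to the structure.

**Theorem 4.3.** *In the setting of Theorem 4.1, suppose that $\rho$ is $\Delta$-separated at $G^*$, with $\Delta\le M$. There is a constant $C$ such that $C\varepsilon_n\le\mu\le\Delta/2$ implies $\mathbb P(\hat G=G^*)\ge1-5/n$.*

**Theorem 4.4.** *Fix $d$ and $p$. Let $\mathcal P_\Delta$ consist of the laws in $\mathcal P$ that have uniform inputs and are $\Delta$-separated at their structure $G^*$. There is $c>0$ such that, for $\Delta_n=c\,n^{-\beta/(2\beta+1+\gamma)}(\log n)^{-2}$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde G}\ \sup_{\rho\in\mathcal P_{\Delta_n}}\mathbb P(\tilde G\ne G^*)\ge\frac12.$$

**Remark 4.** If $\beta=2$ or $\gamma\le\gamma_\beta$, these two theorems locate the identification threshold within logarithms of the minimax estimation risk. Mean regression behaves differently. In Gaussian white noise, a nonzero signal can be detected at squared norm $n^{-4s/(4s+k)}$, well below the estimation risk $n^{-2s/(2s+k)}$ [13]. The difference arises because "the mode is zero" imposes inequalities between the heights of competing peaks. Testing many inequalities is nearly as hard as estimation, as shown for Gaussian models in [14, 4]. We adapt their moment-matching method.

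**Remark 5.** Theorem 4.3 implies selection consistency for a fixed law. Let $\rho_X$ be equivalent to Lebesgue measure, and let $G^*$ be intrinsic, meaning that $f^*$ is $G$-additive only when $G\ge G^*$.

Suppose that $G$-additive functions $f_i$ satisfy $\mathcal E(f_i)\to0$. Each $q_x$ is continuous, vanishes at infinity and has a unique maximizer, so a subsequence converges to $f^*$ almost everywhere. Now $G$-additivity is equivalent to the identity

$$f(x)-f(x')=\sum_{u\in G}\big[f(x_u,x'_{u^c})-f(x')\big].$$

This identity passes to $f^*$ for almost all $(x,x')$, and then for all $(x,x')$ by continuity. Hence $G\ge G^*$. There are finitely many structures, so $\rho$ is $\Delta$-separated for some $\Delta>0$. The choice $\mu=1/\log n$ therefore recovers $G^*$ with probability $1-O(1/n)$.

## 5. Conclusion

Letting the bandwidth depend on the distance between the functions being compared yields the minimax excess risk for modal additive models. For noise of smoothness greater than two, this risk has a phase transition. Below the transition, and always under twice differentiable noise, finding the structure is essentially as hard as estimating the function.

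Three questions remain open. The first is whether the logarithms in Remark 1 are necessary. The second is the identification threshold for $\beta>2$ and $\gamma>\gamma_\beta$, where our bounds do not match. The third is computational: our estimator searches over exponentially large nets, and we do not claim an efficient algorithm.

## Appendix

### A. Basic lemmas

**Lemma A.1** (Bernstein). *Let $Z_1,\dots,Z_n$ be i.i.d. with $|Z_i|\le B$ and $\mathbb EZ_i^2\le V$. With probability at least $1-2e^{-t}$,*

$$\Big|\frac1n\sum_iZ_i-\mathbb EZ_1\Big|\le\sqrt{\frac{2Vt}n}+\frac{4Bt}{3n}.$$

**Lemma A.2** ([12, Theorem 11.2]). *Let $\mathcal A$ be a class of functions bounded by $1$, and let $\|\cdot\|_n$ be the empirical norm of $n$ independent draws from $\rho_X$. For every $\epsilon>0$,*

$$\mathbb P\big\{\exists g\in\mathcal A:\ \|g\|_{L^2(\rho_X)}>2\|g\|_n+\epsilon\big\}\le3\exp\Big(H\big(\mathcal A,\tfrac{\sqrt2}{24}\epsilon\big)-\frac{n\epsilon^2}{288}\Big).$$

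**Lemma A.3.** *Under Assumptions 1 and 2, the following hold for $0<\sigma\le1$ and measurable $f,g$.*

1. $\mathcal E(f)\le M\operatorname{dist}(f,f^*)^2$.
2. $|\mathcal R^\sigma(f)-\mathcal R(f)|\le2M\|\phi\|_\infty\sigma^\beta$ *and* $\mathbb E\phi_\sigma(Y-f(X))^2\le2M\|\phi\|_\infty^2/\sigma$.
3. $|\mathcal R^\sigma(f)-\mathcal R^\sigma(g)-\mathcal R(f)+\mathcal R(g)|\le C\sigma^{\beta-1}\operatorname{dist}(f,g)$.
4. $\mathbb E[\phi_\sigma(Y-f(X))-\phi_\sigma(Y-g(X))]^2\le C\sigma^{-3}\operatorname{dist}(f,g)^2$.

*Proof.* Part 1 holds because $q_x'(f^*(x))=0$, $q_x'$ is $M$-Lipschitz, and $0\le q_x\le M$.

Let $B_x(t)=\int\phi(w)q_x(t+\sigma w)\,dw-q_x(t)$, so that $\mathcal R^\sigma(f)-\mathcal R(f)=\int B_x(f(x))\,d\rho_X$. Taylor's formula and the vanishing moments give $|B_x|\le2M\|\phi\|_\infty\sigma^\beta$. Together with $q_x\le M$, this proves part 2.

The same argument applied to $q_x'\in\mathcal H^{\beta-1}(M)$ gives $|B_x'|\le C\sigma^{\beta-1}$. Hence $|B_x(t)-B_x(t')|\le C\sigma^{\beta-1}\min(|t-t'|,1)$. Part 3 follows by Cauchy–Schwarz.

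Finally, $y\mapsto\phi_\sigma(y-t)-\phi_\sigma(y-t')$ is bounded by $C\sigma^{-2}\min(|t-t'|,1)$ and vanishes outside a set of length $4\sigma$. This proves part 4. □

**Lemma A.4.** *Let $E$ be an ellipsoid in a Hilbert space with at most $N$ semi-axes $a_i$, and let $\sum a_i^2\le T$. Then $\log\mathcal N(E,r)\le5N\log(1+T/(Nr^2))$.*

*Proof.* Discarding the axes with $a_i\le r/2$ moves each point by at most $r/2$. The remaining ellipsoid $E'$ contains the ball of radius $r/2$ in its span. Balls of radius $r/4$ around a maximal $r/2$-separated subset of $E'$ are disjoint and lie in $\frac32E'$. Comparing volumes gives $\mathcal N(E,r)\le\prod_{a_i>r/2}6a_i/r$. Now use $\log(6t)\le5\log(1+t^2)$ for $t\ge1/2$, and Jensen's inequality. □

The next lemma is a standard fact of Kashin type [15].

**Lemma A.5.** *Let $p_1\ge64$ and $p_2=\lfloor p_1/64\rfloor$. Some matrix $W\in\{\pm1\}^{p_2\times p_1}$ satisfies $W[-1,1]^{p_1}\supset\sqrt{p_1}\,[-1,1]^{p_2}$.*

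*Proof.* Draw the columns $w_j$ independently and uniformly. Khintchine's inequality gives $\mathbb E|\langle w_j,y\rangle|\ge\|y\|_2/\sqrt3$. By symmetrization and contraction,

$$\mathbb E\sup_{\|y\|_2\le1}\sum_j\big(\mathbb E|\langle w_j,y\rangle|-|\langle w_j,y\rangle|\big)\le2\,\mathbb E\Big\|\sum_jw_j\Big\|_2\le2\sqrt{p_1p_2}\le\frac{p_1}4.$$

So some $W$ satisfies $\|W^\top y\|_1\ge p_1\|y\|_2/4\ge\sqrt{p_1}\|y\|_1$ for all $y$. This is the required inequality between the support functions of the two convex sets. □

The last lemma is a variant of the priors used in [14, 4]. We keep both supports away from zero so that the modes are unique.

**Lemma A.6.** *For every integer $K\ge1$ there are $\tau\in[1/(4K^2),1/3]$ and probability measures $\nu_0$ on $[-1,-\tau]$ and $\nu_1$ on $[-1,-\tau]\cup\{\tau\}$ that have the same first $K$ moments and satisfy $\nu_1(\{\tau\})=1/2$.*

*Proof.* Let $\xi=\cosh(K^{-1}\operatorname{arccosh}3)$, so that the Chebyshev polynomial satisfies $T_K(\xi)=3$. Put $\tau=(\xi-1)/(\xi+3)$. The bounds on $\tau$ follow from $1+3/(2K^2)\le\xi\le3$.

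The increasing affine map from $[-1,-\tau]$ onto $[-1,1]$ sends $\tau$ to $\xi$. Let $t_0,\dots,t_K$ be the preimages of the extremal points of $T_K$. Lagrange interpolation gives weights $w_i$ with $P(\tau)=\sum w_iP(t_i)$ for all polynomials of degree at most $K$. The weights alternate in sign and are positive at the rightmost node, just like the extremal values of $T_K$. Hence $\sum w_i=1$ and $\sum|w_i|=3$. Take

$$\nu_0=\tfrac12\sum_i w_i^+\delta_{t_i},\qquad \nu_1=\tfrac12\Big(\delta_\tau+\sum_i w_i^-\delta_{t_i}\Big).\qquad\square$$

### B. Proof of Proposition 1

This proof and the next use the classical multilevel piecewise polynomial method [3].

Let $P_lf_u$ equal, on each cube $Q$ of level $l$, the Taylor polynomial of $f_u$ at $z_Q$ of degree $\lceil s\rceil-1$. Put $P_{-1}=0$. Then $\|f_u-P_lf_u\|_\infty\le C2^{-ls}$.

On each cube of level $l$, the difference $P_lf_u-P_{l-1}f_u$ is a polynomial of degree less than $m$, bounded by $C2^{-ls}$. By equivalence of norms on such polynomials, its coefficients in the rescaled monomials are at most $C_02^{-ls}$, where we may take $C_0\ge\max(1,L)$. Therefore $f_0+\sum_uP_\ell f_u$ lies in $\mathcal B_{G,b}$. Its distance from $f$ is at most $Cp2^{-\ell s}\le Cpn^{-s}$. □

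### C. Proof of Proposition 2

Fix $\nu$. The vector $\Phi_l$ has at most $N_l=Cp2^{lk}$ entries. They lie in $[0,1]$, and at most $Cp$ of them are nonzero at any point. Since $\|\theta_l\|_2\le b_l\sqrt{N_l}$, the functions of level $l$ lie in an ellipsoid of $L^2(\nu)$ whose squared semi-axes sum to

$$b_l^2N_l\int\|\Phi_l\|_2^2\,d\nu\le CN_l\,p2^{-2ls}.$$

By Lemma A.4, their entropy at radius $\epsilon$ is at most

$$Cp2^{lk}\log\big(1+p2^{-2ls}/\epsilon^2\big).\tag{7}$$

Let $l_0\le l_1$ be the smallest nonnegative integers with $\sqrt p\,2^{-l_0s}\le r$ and $p2^{-l_1s}\le r$. Then $2^{l_0s}\asymp\sqrt p/r$, $2^{l_1s}\asymp p/r$, and $l_1-l_0\le C\log(ep)$. The levels above $l_1$ contribute at most $Cr$ in the uniform norm.

Cover each level $l\le l_0$ at radius $r2^{l-l_0}$. By (7), the total entropy of these levels is at most

$$C\sum_{l\le l_0}p2^{lk}(1+l_0-l)\le Cp2^{l_0k}\le Cp^{1+\gamma/2}r^{-\gamma}.$$

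Cover each level $l_0<l\le l_1$ at radius $rw_l$, where $w_l\propto2^{l(k-2s)/3}$ and $\sum w_l=1$. By (7) and $\log(1+t)\le t$, the total entropy of these levels is at most

$$Cp^2r^{-2}\Big(\sum_{l_0<l\le l_1}2^{l(k-2s)/3}\Big)^3\le Cr^{-\gamma}\cdot\begin{cases}p^{1+\gamma/2},&\gamma<2,\\ p^2\log^3(ep),&\gamma=2,\\ p^\gamma,&\gamma>2.\end{cases}$$

Sums of the centers form a cover of radius $Cr$. Rescaling $r$ completes the proof. □

### D. Proofs of Theorems 4.1–4.4

**Proposition 4.** *Let Assumptions 1 and 2 hold and let $S\le n/4$. With probability at least $1-1/n$,*

$$\max_{\lambda\in\Lambda}|\widetilde{\mathcal R}(f_\lambda)-\mathcal R(f_\lambda)|\le C(S/n)^{\beta/(2\beta+1)}.$$

*Proof.* Condition on $\mathbf z_1$ and $\mathbf z_2$. There are at most $\ell+1$ bandwidths, and each satisfies $S/(n\sigma)\le1$. By Lemmas A.1 and A.3 and a union bound, with probability at least $1-1/n$,

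$$|\mathcal R^\sigma_{\mathbf z_3}(f_\lambda)-\mathcal R^\sigma(f_\lambda)|\le(2\sqrt M+2)\|\phi\|_\infty\sqrt{S/(n\sigma)}$$

for all $\lambda$ and $\sigma$.

Let $\sigma_*$ be the largest power of two not exceeding $(S/n)^{1/(2\beta+1)}$. It is at least $S/n$, because $S/n\le1/4$. For $\sigma\le\sigma_*$ we have $\sigma^\beta\le\sqrt{S/(n\sigma)}$. Adding the bias from Lemma A.3 shows that $\mathcal R(f_\lambda)\in U_\sigma(f_\lambda)$ for all such $\sigma$. Thus $\hat\sigma\ge\sigma_*$, and both $\mathcal R(f_\lambda)$ and $\widetilde{\mathcal R}(f_\lambda)$ lie in $U_{\sigma_*}(f_\lambda)$. This interval has length at most $C(S/n)^{\beta/(2\beta+1)}$. □

**Proof of Theorem 4.1.** By (3) and $\gamma>0$, we have $(S/n)^{\beta/(2\beta+1)}\le C\varepsilon_n$. If $\bar D>n$, $S>n/4$ or $n<2C_0$, then $\varepsilon_n\ge c$, and the theorem follows from $\mathcal E\le M$. We exclude these cases.

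Choose powers of two $b_l\in[C_02^{-ls},2C_02^{-ls})$, and let $\mathcal B=\mathcal B_{G^*,b}$. Put

$$\eta=\bar D/n,\qquad a_1=\eta^{1/(2\beta+1+\gamma)},\qquad a_2=\eta^{1/(\gamma_\beta+\gamma)}.$$

Since $2<\gamma_\beta\le2\beta+1$, we have $1/n\le a_2\le a_1\le1$. Choose $I\le J$ with $r_I\in[a_1,2a_1)$ and $r_J\in[a_2,2a_2)$. Let $\sigma_j$ be the smallest power of two with

$$\sigma_j\ge(\eta r_j^{-\gamma})^{1/(2\beta+1)}.$$

For $I\le j\le J$ we have $\eta\le\eta r_j^{-\gamma}\le a_2^{\gamma_\beta}\le1$. Hence $2^{-\ell}\le\sigma_j\le1$, and these choices define a tuple $\lambda^*\in\Lambda$.

We check (4). The same inequality gives $\sigma_j^{\beta-1}\le Ca_2\le Cr_j$. Also,

$$\bar Dr_j^{-\gamma}\ge\bar D(2a_1)^{-\gamma}\ge cn^{\gamma/(2\beta+1+\gamma)}\ge c\log n.$$

So Proposition 2 yields $H(\mathcal B,r_j/2)+\log n\le C\bar Dr_j^{-\gamma}\le Cn\sigma_j^{2\beta+1}$.

We now bound the terms in Proposition 3. First, $\sigma_I^\beta\le Ca_1^\beta$ and $r_J^2\le4a_2^2$. Next, by Proposition 1, the uniform approximation error is at most $Cpn^{-s}\le C\eta^{1/\gamma}\le Ca_2$. Finally,

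$$r_j\sigma_j^{\beta-1}\le C\eta^{1/\gamma_\beta}r_j^{1-\gamma/\gamma_\beta}.$$

The function $r\mapsto\eta^{1/\gamma_\beta}r^{1-\gamma/\gamma_\beta}$ equals $a_1^\beta$ at $r=a_1$ and $a_2^2$ at $r=a_2$. If $\gamma\ne\gamma_\beta$, the sum over $j$ is geometric and is at most $C(a_1^\beta+a_2^2)$. If $\gamma=\gamma_\beta$, it has at most $\ell$ equal terms. If $\beta=2$, then $a_1=a_2$ and the sum is empty.

Since $a_1^\beta+a_2^2=\Psi(\bar D)$, Propositions 3 and 4 show that with probability at least $1-5/n$,

$$\mathcal E(f_{\lambda^*})\le\delta,\qquad\max_\lambda|\widetilde{\mathcal R}(f_\lambda)-\mathcal R(f_\lambda)|\le\delta,\qquad\text{where }\delta=C\varepsilon_n.\tag{8}$$

On this event $\mathcal E(\hat f)\le3\delta$. The bound in expectation follows from $\mathcal E\le M$ and $1/n\le\varepsilon_n$. □

For the lower bounds we fix some auxiliary functions.

Let $\psi_0:\mathbb R^k\to[0,1]$ be smooth, positive exactly on $(0,1)^k$, and equal to $1$ at the center. For a partition of $[0,1]^k$ into cubes $Q$ of side $1/h$, let $\psi_Q$ be the copy of $\psi_0$ rescaled to $Q$. By scaling and the disjointness of the cubes,

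$$\max_Q|\theta_Q|\le ch^{-s}\quad\Longrightarrow\quad\sum_Q\theta_Q\psi_Q\in\mathcal H^s(L).\tag{9}$$

Let $g^{(0)},g^{(1)}\in\mathcal H^\beta(M/2)$ be densities that are positive on $[-1,1]$ and have the following shapes. The density $g^{(0)}$ is constant and maximal on $[-1,1]$. The density $g^{(1)}$ has its unique maximum at $0$ and equals $g^{(1)}(0)-\kappa_1y^2$ on $[-1,1]$, with $\kappa_1>0$. To obtain them, dilate smooth compactly supported densities of these shapes by a large factor.

An *$(N,r)$-cube* consists of an input law $\rho_X$, disjoint sets $A_1,\dots,A_N$ of mass $1/N$ each, and a function $\psi$ with values in $[0,1]$, such that:

- $\int_{A_i}\psi^2d\rho_X\ge\|\psi_0\|_2^2/N$ for each $i$;
- for each $\omega\in\{\pm1\}^N$, the function $f_\omega=r\psi\sum_i\omega_i\mathbf 1_{A_i}$ agrees $\rho_X$-almost everywhere with a function allowed by Assumption 3.

The amplitude $r$ of a cube can always be decreased.

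**Proposition 5.** *Suppose that an $(N,r)$-cube exists, that $2r\le\sigma\le1$, and that $n\sigma^{2\beta+1}\le AN$. Then the minimax excess risk over the laws in $\mathcal P$ with this input law is at least $c\min(r^2,r\sigma^{\beta-1})$, where $c$ may also depend on $A$.*

*Proof.* We use Assouad's method. Let $\kappa=c_1\min(1,\sigma^{\beta-1}/r)$, where $c_1\le\kappa_1$ is small, and put

$$g=(1-\kappa/\kappa_1)g^{(0)}+(\kappa/\kappa_1)g^{(1)}.$$

Then $g$ has its unique maximum at $0$, and $g(y)=g(0)-\kappa y^2\ge c$ on $[-1,1]$.

Let $\chi:\mathbb R\to[0,1]$ be smooth and even, equal to $1$ on $[-\frac12,\frac12]$, and supported in $[-1,1]$. For $|\theta|\le r$ define

$$g_\theta(y)=g(y)+2\kappa\theta y\chi(y/\sigma).$$

The added term is odd and has Hölder norm at most $C\kappa r\sigma^{1-\beta}\le Cc_1$. For small $c_1$, therefore, $g_\theta$ is a density in $\mathcal H^\beta(M)$ and is bounded below by a constant on $[-1,1]$.

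If $\theta y\le0$ or $|y|>1$, then $g_\theta(y)\le g(0)$. Otherwise,

$$g_\theta(y)\le g(0)+\kappa\theta^2-\kappa(y-\theta)^2,$$

with equality at $y=\theta$. So $\theta$ is the unique mode, and $g_\theta(\theta)-g_\theta(y)\ge\kappa\theta^2$ whenever $\theta y\le0$.

Let $\rho_\omega\in\mathcal P$ have conditional densities $g_{f_\omega(x)}$. If $\omega$ and $\omega'$ differ in one coordinate, bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives

$$\mathrm{KL}(\rho_\omega^{\otimes n},\rho_{\omega'}^{\otimes n})\le C\frac nN\kappa^2r^2\sigma^3\le CAc_1^2\le\frac12$$

for small $c_1$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Given an estimator $\tilde f$, let $w_i\in[0,1]$ be the proportion of $\int_{A_i}\psi^2d\rho_X$ carried by $\{\tilde f>0\}$. Under $\rho_\omega$,

$$\mathcal E(\tilde f)\ge\frac{c\kappa r^2}N\sum_i\big|w_i-\mathbf 1\{\omega_i=1\}\big|.$$

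Averaged over $\omega$, each summand has expectation at least $1/4$. The minimax risk is thus at least $c\kappa r^2$. □

**Proposition 6.** *Let $0<r\le1$. There is an $(N,cr)$-cube with $N\ge cDr^{-\gamma}$, and its input law is uniform when $p=1$. If $d\ge4p^2$, there is also an $(N,cr)$-cube with $N\ge cp\log(ed)$.*

*Proof.* Put $p_1=\max(1,\lfloor p/k\rfloor)\ge p/(2k)$, and fix disjoint groups $u_1,\dots,u_{p_1}$ of size $k$.

(a) Let $x_{u_1}$ be uniform, let $x_{u_j}=x_{u_1}$ for all $j$, and let the remaining coordinates be independent and uniform. Take $h=\lfloor(p_1/r)^{1/s}\rfloor$, and give every group the component $ch^{-s}\sum_Q\omega_Q\psi_Q$. By (9), this is a cube with amplitude $cp_1h^{-s}\ge cr$ and $N=h^k\ge cp^\gamma r^{-\gamma}$. This proves the first claim if $\gamma\ge2$ or $p_1<64$.

(b) Let $p_1\ge64$, take $W$ from Lemma A.5, and put $h=2\lfloor(\sqrt{p_1}/r)^{1/s}\rfloor$. Arrange the centers of the $h^k$ cubes in pairs $(z_a^+,z_a^-)$. For each pair $a$ and each row $i$ of $W$, define a point $x^{a,i}$ whose $u_j$-coordinates are $z_a^+$ or $z_a^-$ according to the sign of $W_{ij}$. Set its other coordinates to zero. The points are distinct because $W$ has full row rank. Let $\rho_X$ be uniform on them, and let $\psi=1$.

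By (9), the $j$-th component can take the values $\pm\theta_{aj}$ at $z_a^\pm$, for arbitrary $|\theta_{aj}|\le ch^{-s}$. Then $f(x^{a,i})=(W\theta_a)_i$. Lemma A.5 gives every sign pattern with amplitude $c\sqrt{p_1}h^{-s}\ge cr$. Here $N=p_2h^k/2\ge cp^{1+\gamma/2}r^{-\gamma}$, which completes the first claim.

(c) Let $d\ge4p^2$ and $h=\lfloor\log_2(d/p)\rfloor\ge\frac12\log_2d$. Label $p2^h$ of the variables as $x_{j,\iota}$, with $j\le p$ and $\iota\in\{\pm1\}^h$. For $j\le p$ and $i\le h$, let $x^{j,i}$ be the point with $x_{j,\iota}=(1+\iota_i)/2$ for all $\iota$, and with all other coordinates equal to $1/2$.

Given $\omega_1,\dots,\omega_p\in\{\pm1\}^h$, the function $cr\sum_j(2x_{j,\omega_j}-1)$ satisfies Assumption 3 and equals $cr\,\omega_{ji}$ at $x^{j,i}$. The uniform law on these points, with $\psi=1$, gives a cube with $N=ph$. □

**Proof of Theorem 4.2.** Put $\eta=\min(1,D/n)$, and define $a_1,a_2$ from $\eta$ as in the proof of Theorem 4.1. We apply Proposition 5 to the cubes of Proposition 6, with amplitude $cr\le r/2$.

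First take $r=\sigma=a_1$. Then $N\ge cn\eta a_1^{-\gamma}=cn\sigma^{2\beta+1}$, and the lower bound is $ca_1^\beta$.

Next take $r=a_2$ and $\sigma=a_2^{1/(\beta-1)}\ge a_2$. Then $N\ge cn\eta a_2^{-\gamma}=cna_2^{\gamma_\beta}=cn\sigma^{2\beta+1}$, and the lower bound is $ca_2^2$. For $p=1$ both cubes have uniform inputs, which gives the last assertion of the theorem.

Finally, let $a_3=\min(1,p\log(ed)/n)^{1/(2\beta+1)}$. If $d\ge4p^2$, the second cube of Proposition 6 with $r=\sigma=a_3$ gives the lower bound $ca_3^\beta$. If $d<4p^2$, then $p\log(ed)\le CD$, so $a_3\le Ca_1$ and this bound has already been proved.

The largest of the three bounds is at least a third of their sum. □

**Proof of Theorem 4.3.** For large $C$, the hypothesis $C\varepsilon_n\le M/2$ rules out the cases excluded in the proof of Theorem 4.1, and we also have $\mu>3\delta$. Work on the event (8). There,

$$\mathcal R(f^*)-2\delta\le\widetilde{\mathcal R}(f_{\lambda^*})\le\widetilde{\mathcal R}(\hat f)\le\mathcal R(f^*)+\delta,$$

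so $G^*$ is accepted. A candidate built on $G\not\ge G^*$ satisfies

$$\widetilde{\mathcal R}(f_\lambda)\le\mathcal R(f^*)-\Delta+\delta\le\widetilde{\mathcal R}(\hat f)+3\delta-2\mu<\widetilde{\mathcal R}(\hat f)-\mu.$$

Every accepted structure therefore dominates $G^*$, and (1) gives $\hat G=G^*$. □

**Proof of Theorem 4.4.** Put

$$h=2\big\lceil n^{1/((2\beta+1)s+k)}\big\rceil,\qquad N=h^k,\qquad r=c_2h^{-s},\qquad K=\lceil\log n\rceil,$$

where $c_2\le1/2$ is small enough for (9). Partition the first $k$ coordinates into cubes $Q$ of side $1/h$, and regard each $Q$ as a cylinder in $[0,1]^d$. Let $t(x)=r\sum_Q\psi_Q(x)$, which is positive almost everywhere.

*Step 1: two competing peaks.* Let $\zeta\ge0$ be smooth and supported in $[-2^{-k-1},2^{-k-1}]$, with unique maximum $\zeta(0)=1$. For $|\theta|\le1$ put

$$\Xi_\theta(y)=(2-\theta)\zeta(y)+(2+\theta)\zeta(y-1)-4\zeta(y+1).$$

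This function has integral zero. Given parameters $(\theta_Q)$, take uniform inputs and

$$q_x(y)=g^{(0)}(y)+c_3\,t(x)^\beta\,\Xi_{\theta_Q}\big(y/t(x)\big),\qquad x\in Q.$$

The perturbation is supported in $[-1,1]$ and has Hölder norm at most $Cc_3$. For small $c_3$, therefore, $q_x$ is a density in $\mathcal H^\beta(M)$.

Take $\tau,\nu_0,\nu_1$ from Lemma A.6. If $|\theta_Q|\ge\tau$ for all $Q$, the unique mode is

$$f^*=r\sum_Q\mathbf 1\{\theta_Q>0\}\psi_Q.$$

By (9), $f^*\in\mathcal F_{G_1}$ for $G_1=\{\{1,\dots,k\}\}$. Comparing the heights of the two peaks gives

$$|y-f^*(x)|\ge2^{-k}t(x)\quad\Longrightarrow\quad q_x(f^*(x))-q_x(y)\ge2c_3\tau\,t(x)^\beta.\tag{10}$$

Let $\Pi_i$ be the prior under which the $\theta_Q$ are independent with law $\nu_i$.

*Step 2: separation.* Under $\Pi_0$ we have $f^*=0$. The law is then $\Delta$-separated at $\emptyset$ for every $\Delta$, since every structure dominates $\emptyset$.

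For $\Pi_1$, group the cubes into $N/2^k$ blocks of side $2/h$. Call a block *odd* if an odd number of its parameters are positive. The blocks are odd independently with probability $1/2$, so with probability $1-o(1)$ at least a third of them are odd. Assume that this happens.

Let $f$ be $G$-additive with $G\not\ge G_1$. Each component of $f$ omits one of the first $k$ variables. Hence, with shifts acting on the first $k$ coordinates,

$$\sum_{\iota\in\{0,1\}^k}(-1)^{|\iota|}f(x+\iota/h)=0$$

for $x$ in the lowest cube of a block. The function $t$ takes the same value at these $2^k$ points. In an odd block, the corresponding sum for $f^*$ is therefore an odd multiple of $t(x)$. So $|f-f^*|\ge2^{-k}t(x)$ at one of the points. Integrating (10) over the odd blocks gives

$$\mathcal E(f)\ge\frac{N}{3\cdot2^k}\cdot\frac{2c_3\tau r^\beta}{N}\int\psi_0^\beta\ \ge\ c\,n^{-\beta/(2\beta+1+\gamma)}(\log n)^{-2}.$$

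Thus, with $\Pi_1$-probability $1-o(1)$, the law is $\Delta_n$-separated at $G_1$.

*Step 3: the mixtures are indistinguishable.* Condition on the inputs, whose law is the same under both priors. Let $n_Q$ be the number of inputs in $Q$. Take as reference the law with all $\theta_Q=0$.

An observation in $Q$ has likelihood ratio $1+\theta_QV_i$, where $V_i$ does not depend on $\theta_Q$. Under the reference law the $V_i$ are independent and centered. For small $c_3$,

$$\mathbb EV_i^2\le Cc_3^2r^{2\beta+1}\le h^{-(2\beta+1)s}\le N/n.$$

The two mixture likelihood ratios for the observations in $Q$ differ by

$$\sum_{E}\Big(\int\theta^{|E|}\,d(\nu_1-\nu_0)\Big)\prod_{i\in E}V_i,$$

where $E$ ranges over the subsets of these observations. The products are orthogonal. Their coefficients vanish for $|E|\le K$ and are always at most $2$ in absolute value. By Cauchy–Schwarz, the total variation distance for this cube is at most

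$$\Big(\sum_{j>K}\binom{n_Q}j(N/n)^j\Big)^{1/2}.$$

Given the inputs, both mixtures are products over the cubes, so their distance is at most the sum of these bounds. Moreover,

$$\mathbb E\binom{n_Q}j=\binom njN^{-j}\le\frac{(n/N)^j}{j!}.$$

By Jensen's inequality, the total variation distance between the full mixtures is at most

$$N\Big(\sum_{j>K}\frac1{j!}\Big)^{1/2}\le\frac N{\sqrt{K!}}.$$

This tends to zero, because $N\le Cn$ and $K!$ grows faster than any power of $n$.

Consequently, for any $\tilde G$, the probability of $\tilde G\ne\emptyset$ under $\Pi_0$ and the probability of $\tilde G\ne G_1$ under $\Pi_1$ sum to at least $1-o(1)$. By Step 2, the worst-case error over $\mathcal P_{\Delta_n}$ is at least $1/2-o(1)$. □

## References

[1] E. Arias-Castro, W. Qiao and L. Zheng, Estimation of the global mode of a density: Minimaxity, adaptation, and computational complexity, arXiv:2104.07870.

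[2] D. Bartl and S. Mendelson, Uniform mean estimation via generic chaining, arXiv:2502.15116.

[3] M. Š. Birman and M. Z. Solomjak, Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$, *Mathematics of the USSR-Sbornik*, **2** (1967), 295–317.

[4] G. Blanchard, A. Carpentier and M. Gutzeit, Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$, *Electronic Journal of Statistics*, **12** (2018); arXiv:1702.03760.

[5] H. Chen, Y. Wang, F. Zheng, C. Deng and H. Huang, Sparse modal additive model, *IEEE Transactions on Neural Networks and Learning Systems*, **32** (2021).

[6] Y.-C. Chen, C. R. Genovese, R. J. Tibshirani and L. Wasserman, Nonparametric modal regression, *Annals of Statistics*, **44** (2016), 489–514.

[7] H. Deng, J. Chen, B. Song and Z. Pan, Error bound of mode-based additive models, *Entropy*, **23** (2021), 651.

[8] Y. Feng, J. Fan and J. A. K. Suykens, A statistical learning approach to modal regression, *Journal of Machine Learning Research*, **21** (2020), 1–35.

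[9] B. Ferrere, F. Gamboa and J.-M. Loubes, Minimax additive regression under unknown dependent designs, arXiv:2609.39212.

[10] A. Goldenshluger and A. Nemirovski, On spatially adaptive estimation of nonparametric regression, *Mathematical Methods of Statistics*, **6** (1997), 135–170.

[11] T. Gong, C. Xu and H. Chen, Modal additive models with data-driven structure identification, *Mathematical Foundations of Computing*, **3** (2020).

[12] L. Györfi, M. Kohler, A. Krzyżak and H. Walk, *A Distribution-Free Theory of Nonparametric Regression*, Springer, New York, 2002.

[13] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, New York, 2003.

[14] A. Juditsky and A. Nemirovski, On nonparametric tests of positivity/monotonicity/convexity, *Annals of Statistics*, **30** (2002), 498–527.

[15] B. S. Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, *Mathematics of the USSR-Izvestiya*, **11** (1977), 317–333.

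[16] O. V. Lepski, On a problem of adaptive estimation in Gaussian white noise, *Theory of Probability and Its Applications*, **35** (1990), 454–466.

[17] C. Pan and M. Zhu, Group additive structure identification for kernel nonparametric regression, *Advances in Neural Information Processing Systems*, (2017).

[18] A. B. Tsybakov, Recursive estimation of the mode of a multivariate distribution, *Problems of Information Transmission*, **26** (1990), 31–37.

[19] X. Wang, H. Chen, W. Cai, D. Shen and H. Huang, Regularized modal regression with applications in cognitive impairment prediction, *Advances in Neural Information Processing Systems*, (2017).

[20] Y. Yang and S. T. Tokdar, Minimax-optimal nonparametric regression in high dimensions, *Annals of Statistics*, **43** (2015), 652–674.
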